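\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AVaR}{\text{AV@R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Recovery theorems for the distortion principle:\\ identification without loss data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distortion density can be identified from premia when the loss distributions are known. We study the case where they are unknown as well. Losses are non-negative and i.i.d., and one observes the exact prices of all excess-of-loss layers on the cumulative loss at all maturities, computed with one distortion. For positive distortion densities, these prices determine both the loss distribution and the distortion, unless the loss is a shifted one-sided stable law. Every such law is a true exception for some distortion. For losses with finite variance, recovery holds for every distortion density, including that of the $\AVaR$. Any two maturities suffice if the loss distribution is continuous and the distortion density is known to be positive and analytic at zero. Finally, we consider the premium which combines a positive distortion density, a disutility and a Wasserstein ball. If the radius is positive, the prices of monotone payoffs at a single maturity determine all its components.
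\end{abstract}

\section{Introduction}\label{sec:intro}

An insurance premium reflects two judgements of the insurer: how likely the losses are, and how much should be charged for bearing them. A counterparty sees only the resulting price. A high price may come from a pessimistic loss model or from a strong aversion to risk, and we ask whether the two can be told apart.

\medskip
{\bf The distortion principle.} By a \emph{loss distribution} we mean a non-degenerate distribution $F$ on $[0,\infty)$. A \emph{distortion density} is a non-decreasing, right-continuous probability density $h$ on $[0,1)$. We put
\[
H(u)=\int_0^u h(v)\,dv,\qquad g(w)=1-H(1-w).
\]
The distortion premium (Denneberg 1990~\cite{denneberg}, Wang 1996~\cite{wang}) of a loss $X\sim F$ is
\[
\pi_h(X)=\int_0^1F^{-1}(v)\,h(v)\,dv=\int_0^\infty g(1-F(x))\,dx .
\]
We call $h$ \emph{positive} if $h(v)>0$ for all $v>0$. The power distortions and the Wang transform have positive densities. The $\AVaR$ at level $\alpha>0$ does not, since its density vanishes on $[0,\alpha)$. A pair $(F,h)$ is called a \emph{model}.

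\medskip
{\bf Layer prices.} Let $X_1,X_2,\dots$ be independent with distribution $F$, and let $F_n$ be the distribution of $S_n=X_1+\dots+X_n$. We call $n$ the \emph{maturity}; it may equally be read as the number of policies in a portfolio. Interest is ignored. The excess-of-loss layer from $a$ to $b$ pays $\min\{(S_n-a)_+,b-a\}$, and its price is
\begin{equation}\label{layer}
\Pi_n(a,b)=\int_a^b\big(1-K_n(x)\big)\,dx,\qquad K_n=H\circ F_n .
\end{equation}
Two models $(F,h)$ and $(G,\tilde h)$ \emph{agree at maturity $n$} if their prices coincide for all $0\le a<b<\infty$. By right-continuity this means
\begin{equation}\label{agree}
H\circ F_n=\tilde H\circ G_n .
\end{equation}

{\bf The recovery problem.} Escobar and Pflug 2018~\cite{ep} studied the inverse problem of finding $h$ from observed premia. They proved that $h$ is identifiable from the premia of a sufficiently rich family of known distributions, and they estimated it from prices together with samples of the losses. Here neither the loss distribution nor a sample is available. A single maturity is then not enough, because $(F,h)$ and the risk-neutral pair $(H\circ F,1)$ give the same layer prices for $n=1$. We prove the following.
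\begin{itemize}
\item The layer prices at all maturities determine $(F,h)$ if $h$ is positive and $F$ is not stable, and also if $h$ is arbitrary and $F$ has finite variance (Theorem~\ref{main}). Nothing is assumed about the competing model. Every stable loss distribution is an exception for some positive $h$ (Proposition~\ref{stable}).
\item Any two maturities determine $(F,h)$ if $F$ is continuous and only densities that are positive and analytic at $0$ are admitted (Theorem~\ref{two}). The high layers at maturities $1,2,3$ determine a heavy-tailed $F$ if only densities that are constant near $1$ are admitted (Proposition~\ref{three}).
\item Consider the combined premium of~\cite{ep} with a positive distortion density, a disutility and a Wasserstein ball of positive radius. The prices of monotone payoffs at one maturity determine $F$, $h$, the disutility up to normalization, and the radius and order of the ball (Theorem~\ref{amb}).
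\end{itemize}

{\bf Earlier work.} Bann\"or and Scherer 2014~\cite{bs} calibrate a nonparametric distortion to bid-ask prices within a given probability model. Boswijk et al.\ 2025~\cite{bdlm} estimate probability weighting from option prices together with realized returns. Michielon et al.\ 2021~\cite{mks} obtain default probabilities from bid and ask quotes for a parametric family of distortions.

For linear pricing in finite Markov models, Ross 2015~\cite{ross} showed how beliefs can be separated from preferences using prices alone. Borovi\v{c}ka et al.\ 2016~\cite{bhs} analyse the restriction on the pricing kernel that this requires, and Jensen et al.\ 2019~\cite{jlp} base recovery on prices at several maturities. We borrow the question and its name from this literature. Its methods do not apply here, since the distortion premium is not linear. Park et al.\ 2026~\cite{pcp} recover a set of models from a time-consistent sublinear valuation with a local generator.

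A law-invariant functional usually determines its reference probability when it is observed on all payoffs, or on bets on all events; see Machina and Schmeidler 1992~\cite{ms}, Liebrich 2024~\cite{liebrich} and Liebrich and Wang 2025~\cite{lw}. Layer prices carry much less information, because at each maturity they involve only the nested events $\{S_n>x\}$. In probability theory, the closest results we know are those of Chaumont and Doney 2017~\cite{cd} and Kwa\'snicki 2020~\cite{kw}, who determine a distribution from its convolution powers on a half-line. There the probabilities themselves are observed, while we observe an unknown function of them.

\medskip
{\bf Notation.} We write $\bar F=1-F$, $\mu=\E X\in(0,\infty]$ and
\[
L(s)=\E e^{-sX},\qquad \varphi(\theta)=-\log L(\theta).
\]
A tilde marks the corresponding objects of the second model $(G,\tilde h)$, and $F_0=G_0$ is the unit mass at $0$. We call $F$ \emph{heavy-tailed} if $\E e^{tX}=\infty$ for all $t>0$. The \emph{span} of a lattice distribution always means its maximal span. A loss distribution is \emph{stable} if
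\begin{equation}\label{stab}
\varphi(\theta)=\ell\theta+\tau\theta^\beta\quad(\theta>0),\qquad \text{with }\ \ell\ge0,\ \tau>0,\ 0<\beta<1 .
\end{equation}
These are the shifted one-sided stable laws, and they all have infinite mean. The classical results that we quote are stated as (A)--(F) in the Appendix.

\section{Distortions of convolution powers}\label{sec:conv}

In this section we study the consequences of (\ref{agree}). We begin with those that follow from the law of large numbers and from the spreading of $S_n$.

\begin{lemma}[First consequences]\label{first}
Let $(F,h)$ be a model. Suppose that (\ref{agree}) holds for all $n$, for some distribution $G$ on $[0,\infty)$ and some distortion density $\tilde h$.
\begin{itemize}
\item[(i)] $G$ is non-degenerate and has the same mean as $F$.
\item[(ii)] If $G=F$, then $\tilde h=h$.
\item[(iii)] If $h$ is positive, then so is $\tilde h$.
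\end{itemize}
\end{lemma}

\begin{proof}
By (A), the largest jump of $F_n$ tends to zero. Hence the values $F_n(x)$, for $n\ge1$ and $x\ge0$, are dense in $[0,1]$. This gives (ii). It also shows that some $K_n$ takes a value in $(0,1)$, so $G$ is non-degenerate. By the law of large numbers, $K_n(nx)$ tends to $0$ for $x<\mu$ and to $1$ for $x>\mu$. The same holds with $\tilde\mu$, so $\tilde\mu=\mu$.

For (iii) choose $x<\mu$ with $F(x)>0$. Then $\tilde H(G_n(nx))=H(F_n(nx))>0$ for all $n$, while $G_n(nx)\to0$. Thus $\tilde H>0$ on $(0,1]$.
\end{proof}

The main step compares large deviations in the two models. Let $\theta\neq0$ be an interior point of the set where $\varphi$ is finite. Put $x=\varphi'(\theta)$ and
\begin{equation}\label{AB}
A(\theta)=\varphi(\theta)-\theta\varphi'(\theta),\quad B(\theta)=-\theta^2\varphi''(\theta),\quad
p_n(x)=\begin{cases}P(S_n\le nx),&\theta>0,\\ P(S_n\ge nx),&\theta<0.\end{cases}
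\end{equation}
Both $A$ and $B$ are positive, and $B=\theta A'$. By (B), $A$ is the exponential rate of $p_n(x)$ and $B$ governs its prefactor. We show that the rates determine the loss distribution up to one number $c$, and that the prefactors determine $c$ except in the stable case.

\begin{proposition}[Rigidity]\label{rigid}
Let $F$ and $G$ be loss distributions. Let $\Theta$ and $\tilde\Theta$ be non-empty open intervals, both in $(0,\infty)$ or both in $(-\infty,0)$, on which $\varphi$ and $\tilde\varphi$ respectively are finite, and assume $\varphi'(\Theta)\subseteq\tilde\varphi'(\tilde\Theta)$. Suppose there is a non-decreasing function $\chi$ on a right neighbourhood of $0$ such that, for every $x\in\varphi'(\Theta)$,
\[
\tilde p_n(x)=\chi(p_n(x))\qquad\text{for all large } n .
\]
Then there is $c>0$ with the following properties.
\begin{itemize}
\item[(i)] $\tilde\varphi(c\theta)=c\,\varphi(\theta)$ for all $\theta\in\Theta\cup(0,\infty)$. In particular, $c=1$ implies $G=F$.
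\item[(ii)] $F$ is lattice with span $d$ if and only if $G$ is lattice with span $d/c$.
\item[(iii)] If $F$ is not lattice and $c\ne1$, then $F$ is stable.
\end{itemize}
\end{proposition}

\begin{proof}
(i) For $x=\varphi'(\theta)=\tilde\varphi'(\tilde\theta)$ with $\theta\in\Theta$ and $\tilde\theta\in\tilde\Theta$, write $I(x)=A(\theta)$ and $J(x)=\tilde A(\tilde\theta)$. Since $A'=-\theta\varphi''$, we have $I'(x)=-\theta$, and likewise $J'(x)=-\tilde\theta$.

Fix one such point $x_0$, and put $u_n=p_n(x_0)$ and $c=J(x_0)/I(x_0)$. By (B), $\log u_n\sim-nI(x_0)$ and $\log\chi(u_n)\sim-nJ(x_0)$. For small $u>0$ let $n$ be the largest index with $u_n\ge u$. Then $u_{n+1}<u\le u_n$, and the monotonicity of $\chi$ gives
\[
\lim_{u\downarrow0}\frac{\log\chi(u)}{\log u}=c .
\]
Inserting $u=p_n(x)$ shows that $J=cI$ on $\varphi'(\Theta)$. Differentiation yields $\tilde\theta=c\theta$, and so
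\[
\tilde\varphi(c\theta)=J(x)+c\theta x=c\big(I(x)+\theta x\big)=c\,\varphi(\theta),\qquad\theta\in\Theta .
\]
Both sides are real analytic on an open interval containing $\Theta\cup(0,\infty)$, which proves (i).

(ii) Differentiating (i) gives $\tilde L'(cs)L(s)=L'(s)\tilde L(cs)$ for $s>0$, and hence for all complex $s$ with $\operatorname{Re}s>0$. Remove from this half-plane the discrete set of zeros of $L(s)\tilde L(cs)$. The remaining set is connected. On it, the function $\log|\tilde L(cs)|-c\log|L(s)|$ has zero gradient, and it vanishes for real $s$. By continuity,
\[
|\tilde L(ict)|=|L(it)|^c\qquad\text{for all real }t .
\]
A distribution is lattice with span $d$ exactly when $2\pi/d$ is the smallest $t>0$ with $|L(it)|=1$. This proves (ii).

(iii) By (ii), $G$ is not lattice either. By (i), $\tilde A(c\theta)=cA(\theta)$ and $\tilde B(c\theta)=cB(\theta)$. For $\theta\in\Theta$ and $u_n(\theta)=p_n(\varphi'(\theta))$, the second part of (B) therefore gives
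\begin{equation}\label{br}
u_n(\theta)\sim\frac{e^{-nA(\theta)}}{\sqrt{2\pi nB(\theta)}},\qquad
\chi(u_n(\theta))\sim\frac{e^{-cnA(\theta)}}{\sqrt{2\pi cnB(\theta)}} .
\end{equation}
Define $W(u)=\chi(u)\,u^{-c}\,(\log(1/u))^{(1-c)/2}$. Then
\[
W(u_n(\theta))\longrightarrow\rho(\theta):=c^{-1/2}\left(\frac{2\pi B(\theta)}{A(\theta)}\right)^{(c-1)/2}.
\]

We claim that $\rho$ is constant. Take $\theta_1,\theta_2\in\Theta$, write $A_i=A(\theta_i)$ and $B_i=B(\theta_i)$, and suppose that $A_1/A_2$ is irrational. Let $\delta>0$. By Kronecker's theorem there are sequences of integers $n,m\to\infty$ along which
\[
nA_1-mA_2\longrightarrow\delta-\frac12\log\frac{A_2B_1}{A_1B_2}.
\]
Along them $n/m\to A_2/A_1$, so (\ref{br}) gives $u_m(\theta_2)/u_n(\theta_1)\to e^\delta$. Eventually $\chi(u_n(\theta_1))\le\chi(u_m(\theta_2))$, and in the limit $\rho(\theta_1)\le e^{c\delta}\rho(\theta_2)$. Letting $\delta\downarrow0$ and exchanging the two points, we get $\rho(\theta_1)=\rho(\theta_2)$. As $A$ is strictly monotone on $\Theta$, for fixed $\theta_1$ this covers all but countably many $\theta_2$. The claim follows by continuity.

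Since $c\neq1$, the ratio $B/A=\theta A'/A$ equals a constant $\beta>0$. Thus $A$ is a multiple of $|\theta|^\beta$, and for some $C>0$
\begin{equation}\label{power}
-\varphi''(\theta)=C|\theta|^{\beta-2}
\end{equation}
on $\Theta$. If $\Theta\subseteq(0,\infty)$, then (\ref{power}) holds on $(0,\infty)$ by analyticity. If $\Theta\subseteq(-\infty,0)$, then $\varphi$ is analytic on $(\inf\Theta,\infty)$ and (\ref{power}) holds on $(\inf\Theta,0)$. In this case $0<-\varphi''(0)<\infty$ forces $\beta=2$, and again (\ref{power}) holds on $(0,\infty)$.

Now $\varphi'\ge0$, because $X\ge0$. So $-\varphi''$ is integrable at $+\infty$, which means $\beta<1$. In particular the second case cannot occur. Integrating (\ref{power}) twice, with $\varphi(0+)=0$, gives (\ref{stab}).
\end{proof}

\begin{remark}
Relation (i) says that $F$ and $G$ lie in the same exponential dispersion model (J{\o}rgensen 1987~\cite{jorgensen}), with equal means and different dispersions. On the logarithmic scale, a change of dispersion cannot be distinguished from a change of distortion.
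\end{remark}

For heavy upper tails we use a different argument. Its algebraic step is the one in Prony's method for sums of two exponentials.

\begin{lemma}[Proportional heavy tails]\label{heavy}
Let $F$ and $G$ be loss distributions, with $F$ heavy-tailed, and let $c>0$. If $\bar G_n(y)=c\,\bar F_n(y)$ for $n=1,2,3$ and all large $y$, then $G=F$.
\end{lemma}

\begin{proof}
For $n=0,1,2,3$ the signed measure $dG_n-c\,dF_n$ has compact support. Its Laplace transform $M_n=\tilde L^n-cL^n$ therefore extends to an entire function. Expanding the products gives, for $\operatorname{Re}s>0$,
\[
M_0M_2-M_1^2=-c(\tilde L-L)^2,\qquad M_0M_3-M_1M_2=-c(\tilde L-L)^2(\tilde L+L).
\]
Suppose $G\ne F$. Then the first expression is not identically zero, and
\[
(1+c)L=\frac{M_0M_3-M_1M_2}{M_0M_2-M_1^2}-M_1
\]
extends meromorphically to $\mathbb C$. Since $0<L(s)\le1$ for $s>0$, there is no pole at $0$. By monotone convergence $\E X^k=(-1)^kL^{(k)}(0)$. Hence $\E e^{tX}=\sum_k t^k\,\E X^k/k!$ is finite for small $t>0$, a contradiction.
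\end{proof}

\section{Recovery from the prices at all maturities}\label{sec:all}

We can now prove the main result.

\begin{theorem}[Recovery of the loss distribution and the distortion]\label{main}
Let $(F,h)$ be a model that satisfies one of the following conditions:
\begin{itemize}
\item[(i)] $h$ is positive and $F$ is not stable (for instance, $F$ has finite mean);
\item[(ii)] $F$ has finite variance.
\end{itemize}
If a model $(G,\tilde h)$ agrees with $(F,h)$ at all maturities, then $G=F$ and $\tilde h=h$.
\end{theorem}

\begin{proof}
By Lemma~\ref{first}, both means equal $\mu$, and it is enough to show $G=F$.

(i) By Lemma~\ref{first}, $\tilde h$ is positive. So $\psi=\tilde H^{-1}\circ H$ is an increasing homeomorphism of $[0,1]$, and $G_n=\psi\circ F_n$ for all $n$. In particular $F$ and $G$ have the same support. If $\ell$ is its left endpoint, both $\varphi'$ and $\tilde\varphi'$ map $(0,\infty)$ onto $(\ell,\mu)$. Proposition~\ref{rigid} thus applies with $\Theta=\tilde\Theta=(0,\infty)$ and $\chi=\psi$. If $F$ is lattice, then $G$ has the same span, so $c=1$. If $F$ is not lattice, then $c=1$ because $F$ is not stable. Hence $G=F$.

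(ii) Now $h$ may vanish on an interval, so we work with upper tails. Let $\alpha=\max\{u:H(u)=0\}<1$. The functions $g$ and $\tilde g$ are increasing homeomorphisms from $[0,1-\alpha]$ and $[0,1-\tilde\alpha]$ onto $[0,1]$. With $\chi=\tilde g^{-1}\circ g$, equation (\ref{agree}) gives
\begin{equation}\label{tails}
\bar G_n(y)=\chi(\bar F_n(y))\qquad\text{whenever }\bar F_n(y)<1-\alpha ,
\end{equation}
and the same holds for left limits in $y$.

Let $\sigma^2$ be the variance of $F$, let $\Phi$ be the standard normal distribution, and put $y_n(z)=n\mu+\sigma\sqrt n\,z$. Fix $z_0$ with $\Phi(z_0)>\alpha$. By the central limit theorem,
\[
\bar G_n(y_n(z))\longrightarrow\chi(\bar\Phi(z)),\qquad z\ge z_0 .
\]
The limit is strictly decreasing in $z$. So the interval $\mathcal I_n=(y_n(z_0),y_n(z_0+1)]$, of length $\sigma\sqrt n$, has $G_n$-probability bounded away from zero for large $n$. By (A), the numbers $\E\min\{(\tilde X_1-\tilde X_2)^2,\sigma^2n\}$ are bounded. Thus $G$ has a finite variance $\tilde\sigma^2>0$. The central limit theorem for $G$ now gives
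\begin{equation}\label{gauss}
\chi(\bar\Phi(z))=\bar\Phi(\sigma z/\tilde\sigma),\qquad z\ge z_0 .
\end{equation}
Put $\kappa=\sigma^2/\tilde\sigma^2$. From $\bar\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$ we obtain
\begin{equation}\label{rv}
\chi(w)\sim\kappa^{-1/2}\,w^\kappa\,\big(4\pi\log(1/w)\big)^{(\kappa-1)/2},\qquad w\downarrow0 .
\end{equation}
By (\ref{tails}) and (\ref{rv}), $\bar G$ has an exponentially decreasing upper bound if and only if $\bar F$ has one. So either both distributions are heavy-tailed or neither is.

\emph{Heavy tails.} The function $\chi$ is increasing, and $\chi(tw)/\chi(w)\to t^\kappa$ as $w\downarrow0$ for every $t>0$. Applying (D) to $G$ and to $F$, we find
\[
2=\liminf_{y\to\infty}\frac{\bar G_2(y)}{\bar G(y)}=\liminf_{y\to\infty}\frac{\chi(\bar F_2(y))}{\chi(\bar F(y))}=2^\kappa .
\]
Hence $\kappa=1$, and (\ref{gauss}) shows that $\chi(w)=w$ for small $w$. Lemma~\ref{heavy} gives $G=F$.

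\emph{Light tails.} Both $\varphi$ and $\tilde\varphi$ are finite near $0$, and $\varphi'(0)=\tilde\varphi'(0)=\mu$. By (\ref{tails}), Proposition~\ref{rigid} applies with $\tilde\Theta=(-\tilde t,0)$ and $\Theta=(-t,0)$, where first $\tilde t$ and then $t$ is chosen small. Having finite variance, $F$ is not stable. So $c=1$ if $F$ is not lattice.

If $F$ is lattice with span $d$, then $G$ is lattice with span $d/c$. By (C), for large $n$ the jump points of $F_n$ in $\mathcal I_n$ form an arithmetic progression with step $d$ and at least two terms. Those of $G_n$ form one with step $d/c$. By (\ref{tails}) the two sets coincide, so again $c=1$. Hence $G=F$.
\end{proof}

No stable distribution can be removed from the list of exceptions in (i).

\begin{proposition}[The stable case]\label{stable}
Let $F$ be stable with parameters $(\ell,\tau,\beta)$, and let $G$ be a loss distribution. There are positive $h$ and $\tilde h$ such that $(F,h)$ and $(G,\tilde h)$ agree at all maturities if and only if $G$ is stable with the same $\ell$ and $\beta$.
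\end{proposition}

\begin{proof}
If the models agree, Proposition~\ref{rigid} applies as in the proof of Theorem~\ref{main}(i). It gives $\tilde\varphi(\theta)=c\,\varphi(\theta/c)=\ell\theta+c^{1-\beta}\tau\theta^\beta$.

For the converse we may shift both distributions so that $\ell=0$. Then $F_n(x)=F(n^{-1/\beta}x)$ and $G_n(x)=G(n^{-1/\beta}x)$, so it suffices to obtain (\ref{agree}) for $n=1$. Let $f$ and $\tilde f$ be the densities, and put $k=\log(f/\tilde f)$. By (F), $k$ is smooth on $(0,\infty)$, and for large $x$ it is a convergent power series in $x^{-\beta}$. Hence $w(x)=\int_x^\infty|k'(y)|\,dy$ is finite for $x>0$. Choose $C$ so that
\[
Ce^{-w}f=Ce^{k-w}\tilde f
\]
is a probability density. Both $-w$ and $k-w$ are non-decreasing. Therefore $h=Ce^{-w}\circ F^{-1}$ and $\tilde h=Ce^{k-w}\circ G^{-1}$ are positive distortion densities, and both $H\circ F$ and $\tilde H\circ G$ have the displayed density.
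\end{proof}

\begin{remark}
The proof of Theorem~\ref{main}(i) does not use the convexity of $H$ and $\tilde H$. It also proves the following statement. If $F$ is a loss distribution and an increasing homeomorphism $\psi$ of $[0,1]$ satisfies $\psi\circ F^{*n}=(\psi\circ F)^{*n}$ for all $n$, then $\psi$ is the identity or $F$ is stable.
\end{remark}

\begin{remark}
If $h(0)>0$, there is an explicit inversion formula. From $h(0)F_n\le K_n\le F_n$ and integration by parts,
\[
0\le-\frac1n\log\int e^{-\theta x}\,dK_n(x)-\varphi(\theta)\le\frac1n\log\frac1{h(0)},\qquad\theta>0 .
\]
The upper bound is void for the Wang transform, for the power distortion with exponent $s>1$ and for the $\AVaR$, all of which have $h(0)=0$.
\end{remark}

The next result shows that calibration to a growing set of quotes, with vanishing errors, is consistent.

\begin{corollary}[Convergence]\label{conv}
Let $(F,h)$ satisfy (i) or (ii) of Theorem~\ref{main}. Let $(F^j,h^j)$ be models with $\sup_j\|h^j\|_q<\infty$ for some $q>1$. Suppose that their prices satisfy $\Pi^j_n(a,b)\to\Pi_n(a,b)$ for every $n$ and all rational $0\le a<b$. Then $F^j\to F$ weakly and $\|h^j-h\|_1\to0$.
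\end{corollary}

\begin{proof}
The functions $H^j$ are equicontinuous by H\"older's inequality. The $F^j$ are tight, because $1-F^j(a+1)\le\Pi^j_1(a,a+1)$ and $\Pi_1(a,a+1)\to0$ as $a\to\infty$. So every subsequence has a further subsequence along which $F^j\to G$ weakly and $H^j\to\tilde H$ uniformly. The limit $\tilde H$ is continuous, convex and non-decreasing, so it comes from a distortion density. Dominated convergence in (\ref{layer}) gives (\ref{agree}) for all $n$. By Lemma~\ref{first} and Theorem~\ref{main}, $G=F$ and $\tilde H=H$. Convergence of convex functions implies $h^j\to h$ a.e., and Scheff\'e's lemma completes the proof.
\end{proof}

\section{Recovery from two or three maturities}\label{sec:few}

Without further assumptions, Theorem~\ref{main} needs infinitely many maturities.

\begin{example}
Let $F$ be a Bernoulli distribution with a transcendental parameter $p$, let $h$ be strictly increasing, and fix $N$. The numbers $F_n(k)$, $0\le k<n\le N$, are distinct, since they are distinct polynomials in $p$ with integer coefficients. Together with $(0,0)$ and $(1,1)$, the points $(F_n(k),K_n(k))$ are the vertices of a polygonal line with positive, strictly increasing slopes. This remains true when $F_n(k)$ is replaced by $G_n(k)$, where $G$ is Bernoulli with a parameter close to $p$. Taking the new line as $\tilde H$, we get a different model that agrees with $(F,h)$ at all maturities up to $N$.
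\end{example}

For continuous losses the situation is much better. We call $h$ \emph{regular at zero} if $h(0)>0$ and $h$ is given by a convergent power series on some interval $[0,\delta)$. This includes the proportional hazard transform, as well as all step functions and splines with $h(0)>0$. One such step function is the reinsurer's density reported in~\cite{ep}.

\begin{theorem}[Two maturities]\label{two}
Let $F$ be continuous, and let $h$ and $\tilde h$ be regular at zero. If the models $(F,h)$ and $(G,\tilde h)$ agree at two maturities $m<n$, then $G=F$ and $\tilde h=h$.
\end{theorem}

\begin{proof}
The homeomorphism $\psi=\tilde H^{-1}\circ H$ is analytic at $0$, with $c=\psi'(0)>0$, and $G_k=\psi\circ F_k$ for $k\in\{m,n\}$. The supports of $F_m$ and $G_m$ coincide, so $F$ and $G$ have the same left endpoint. We shift it to $0$. For a function $D$ we write $(D*F_j)(y)=\int_{[0,y]}D(y-z)\,dF_j(z)$.

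\emph{Step 1: $c=1$.} As $y\downarrow0$ we have, uniformly on $[0,y]$,
\begin{equation}\label{dens}
dG_k=\psi'(F_k)\,dF_k=(c+o(1))\,dF_k,\qquad k\in\{m,n\}.
\end{equation}
The restriction of a convolution to $[0,y]$ depends only on the restrictions of its factors. Since $G_{mn}=G_m^{*n}=G_n^{*m}$, the ratio $G_{mn}(y)/F_{mn}(y)$ tends both to $c^n$ and to $c^m$. Hence $c=1$.

\emph{Step 2: $\psi(u)=u$ for small $u$.} Suppose not. By analyticity, near $0$ we have $\psi(u)-u=\pm u\,\eta(u)$ with a fixed sign, where $\eta$ is strictly increasing and $\eta(0)=0$. Put $D_k=F_k\cdot\eta(F_k)$, so that $G_k-F_k=\pm D_k$ near $0$ for $k\in\{m,n\}$. We use (\ref{dens}) in the identity
\[
G_{mn}-F_{mn}=\sum_{j=0}^{n-1}(G_m-F_m)*G_m^{*j}*F_m^{*(n-1-j)},
\]
and in the same identity with $m$ and $n$ exchanged. All terms have the same sign, so as $y\downarrow0$
\begin{equation}\label{mn}
(n+o(1))\,(D_m*F_{mn-m})(y)=(m+o(1))\,(D_n*F_{mn-n})(y).
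\end{equation}

On the other hand, $u\,\eta(u)\ge(u-w)\,\eta(w)$ for all small $u,w\ge0$. For $x\le y$ take $u=F_m(x-z)$ and $w=F_n(x)$, and integrate over $z\in[0,x]$ with respect to $F_{n-m}$. This gives
\[
(D_m*F_{n-m})(x)\ge\big(1-F_{n-m}(x)\big)D_n(x)\ge\big(1-F_{n-m}(y)\big)D_n(x).
\]
Convolving with $F_{mn-n}$, we get
\[
(D_m*F_{mn-m})(y)\ge\big(1-F_{n-m}(y)\big)\,(D_n*F_{mn-n})(y)>0 .
\]
Since $F_{n-m}(y)\to0$, comparison with (\ref{mn}) yields $n\le m$, a contradiction.

\emph{Step 3: continuation.} Let $u_0>0$ be the largest number such that $\psi$ is the identity on $[0,u_0]$. Suppose $u_0<1$, and choose $y_0$ with $F_n(y_0)=u_0$. The signed measure
\[
dG_n-dF_n=(dG-dF)*\sum_{j=0}^{n-1}dG_j*dF_{n-1-j}
\]
vanishes on $[0,y_0]$. The second factor is a positive measure with $0$ in its support. By (E), $G=F$ on $[0,y_0)$, and therefore $G_m=F_m$ there. As $F_m$ is continuous, $\psi$ is the identity on $[0,F_m(y_0)]$. The maximality of $u_0$ gives $F_m(y_0)\le F_n(y_0)$.

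It follows that the nested events $\{S_n\le y_0\}\subseteq\{S_{n-1}\le y_0\}\subseteq\{S_m\le y_0\}$ coincide almost surely. So the indicator of $\{S_n\le y_0\}$ is a.s.\ unchanged when $X_n$ is integrated out. By symmetry the same is true for each $X_i$. Integrating out the variables one after another shows that the indicator is a.s.\ constant. This contradicts $0<u_0<1$.

Hence $\psi$ is the identity, so $\tilde h=h$ and $G_m=F_m$. Taking $m$-th roots of the Laplace transforms gives $G=F$.
\end{proof}

For heavy tails there is a similar result, which allows atoms and uses only high layers.

\begin{proposition}[Three maturities]\label{three}
Let $F$ be heavy-tailed, and let each of $h$ and $\tilde h$ be constant near $1$. If $(F,h)$ and $(G,\tilde h)$ give the same prices $\Pi_n(a,b)$ for $n=1,2,3$ and all $b>a\ge a_0$, for some $a_0$, then $G=F$.
\end{proposition}

\begin{proof}
For small $w$ we have $g(w)=\|h\|_\infty w$ and $\tilde g(w)=\|\tilde h\|_\infty w$. So Lemma~\ref{heavy} applies with $c=\|h\|_\infty/\|\tilde h\|_\infty$.
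\end{proof}

\begin{corollary}[Step densities]\label{step}
Suppose that $h$ and $\tilde h$ are step functions with finitely many steps, such as $\AVaR$ densities of unknown levels. If $(F,h)$ and $(G,\tilde h)$ agree at all maturities, then they are equal. No moment condition on $F$ is needed.
\end{corollary}

\begin{proof}
If $F$ is heavy-tailed, use Proposition~\ref{three} and Lemma~\ref{first}(ii). Otherwise use Theorem~\ref{main}(ii).
\end{proof}

\section{Ambiguity}\label{sec:amb}

We turn to the most general premium in~\cite{ep}. It adds ambiguity to the combination of distortion and certainty equivalence due to Luan 2001~\cite{luan}. A \emph{combined model} $(F,h,V,\epsilon,r)$ consists of a loss distribution $F$, a positive distortion density $h$, a convex and strictly increasing disutility $V:[0,\infty)\to\mathbb R$, a radius $\epsilon\ge0$ and an order $1\le r<\infty$. Its ambiguity set is the Wasserstein ball
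\[
\mathcal B=\big\{Q\text{ on }[0,\infty):\ \|Q^{-1}-F^{-1}\|_r\le\epsilon\big\}.
\]
A contract pays $T(X)$, where $T\ge0$ is a non-decreasing, right-continuous step function with finitely many steps. Its price is
\begin{equation}\label{comb}
\Pi(T)=\sup_{Q\in\mathcal B}V^{-1}\left(\int_0^1V\big(T(Q^{-1}(v))\big)\,h(v)\,dv\right).
\end{equation}
Thus the ambiguity concerns the underlying loss, and the same ball is used for all contracts on it.

For full coverage and linear $V$, Escobar and Pflug found that the surcharge for ambiguity does not depend on $F$. With partial coverage, ambiguity makes prices more informative. The reason is that the cost of moving mass is measured with undistorted probabilities, while its effect on the price is measured with distorted ones.

\begin{theorem}[Recovery under ambiguity]\label{amb}
Suppose that two combined models $(F,h,V,\epsilon,r)$ and $(G,\tilde h,\tilde V,\tilde\epsilon,\tilde r)$ give the same price (\ref{comb}) to every contract. Then $\tilde V$ is an increasing affine function of $V$, $\tilde\epsilon=\epsilon$ and $\tilde H\circ G=H\circ F$. If $\epsilon>0$, then moreover
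\[
G=F,\qquad\tilde h=h,\qquad\tilde r=r .
\]
\end{theorem}

\begin{proof}
The ball $\mathcal B$ is convex under mixtures, as one sees by mixing couplings. It is tight, because $Q[x,\infty)\le P(X\ge x/2)+(2\epsilon/x)^r$ for $Q\in\mathcal B$ and $x>0$. It is weakly closed, by Fatou's lemma applied to quantile functions. Hence it is weakly compact. We also note that
\[
\int_0^1\one_{\{Q^{-1}(v)\ge x\}}\,h(v)\,dv=g(Q[x,\infty)),
\]
and that this quantity is concave and weakly upper semicontinuous in $Q$.

\emph{Step 1: the disutility.} There is an $x$ for which $\gamma=\sup_{Q\in\mathcal B}g(Q[x,\infty))$ lies in $(0,1)$. For $\epsilon=0$ this holds because $F$ is non-degenerate and $g$ is strictly increasing. For $\epsilon>0$ every large $x$ will do, since $\mathcal B$ is tight and a sufficiently small mass can be moved beyond $x$.

For $0\le s\le t$, the contract $s+(t-s)\one_{[x,\infty)}$ has the price $V^{-1}((1-\gamma)V(s)+\gamma V(t))$. For $s>0$ the right derivative of $V$ at $s$ is finite and positive. So the right derivative of the price in $t$, at $t=s$, equals $\gamma$. Hence $\tilde\gamma=\gamma$, and the continuous function $\omega=\tilde V\circ V^{-1}$ satisfies
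\[
\omega\big((1-\gamma)a+\gamma b\big)=(1-\gamma)\,\omega(a)+\gamma\,\omega(b),\qquad V(0)\le a\le b .
\]
On any compact interval, the set where $\omega$ equals its chord is closed, and it contains a point strictly between any two of its points. So it is the whole interval, and $\omega$ is affine. An increasing affine change of $\tilde V$ does not alter prices, so we assume $\tilde V=V$ from now on.

\emph{Step 2: the distorted ambiguity set.} We use the support function argument familiar from Gilboa and Schmeidler 1989~\cite{gs}. For $0\le x_1<\dots<x_k$ let
\[
\mathcal C(x_1,\dots,x_k)=\big\{w\in\mathbb R^k:\text{ for some }Q\in\mathcal B,\ w_i\le g(Q[x_i,\infty))\text{ for all }i\big\}.
\]
This set is convex and closed. Its support function is infinite outside $\mathbb R_+^k$. At $\xi\in\mathbb R^k_+$ it equals $V(\Pi(T))-V(0)$, for the contract $T=V^{-1}\big(V(0)+\sum_i\xi_i\one_{[x_i,\infty)}\big)$. So the sets $\mathcal C(x_1,\dots,x_k)$ are the same in both models.

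Let $\mathcal K$ be the set of quantile functions (non-decreasing and left-continuous) $R:(0,1)\to[0,\infty)$ for which some $Q\in\mathcal B$ satisfies
\begin{equation}\label{dom}
|\{R\ge x\}|\le g(Q[x,\infty))\qquad\text{for all }x\ge0 .
\end{equation}
Here $|\cdot|$ is Lebesgue measure. For each $x$, the inequality defines a compact subset of $\mathcal B$. By the finite intersection property, $\mathcal K$ is determined by the sets $\mathcal C(x_1,\dots,x_k)$. Thus $\mathcal K=\tilde{\mathcal K}$.

The distribution $H\circ Q$ has the quantile function $Q^{-1}\circ H^{-1}$, so (\ref{dom}) means $R\circ H\le Q^{-1}$. Among such $Q$, the closest to $F$ has $Q^{-1}=\max\{R\circ H,F^{-1}\}$. Put $R_0=F^{-1}\circ H^{-1}$, and let $\lambda$ be the probability measure on $(0,1)$ with distribution function $H^{-1}$. It has no atoms and full support. A change of variables gives
\begin{equation}\label{K}
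\mathcal K=\Big\{R:\ \int(R-R_0)_+^r\,d\lambda\le\epsilon^r\Big\}.
\end{equation}

\emph{Step 3: the centre.} Fix $w\in(0,1)$ and let $R=R_0+t\one_{(w,1)}$, where $t\ge0$ solves $t^r\lambda(w,1)=\epsilon^r$. Then $R\in\mathcal K=\tilde{\mathcal K}$. By (\ref{K}) for the second model, also $\max\{R,\tilde R_0\}\in\tilde{\mathcal K}=\mathcal K$. By (\ref{K}) for the first model,
\[
\int_{(0,w]}(\tilde R_0-R_0)_+^r\,d\lambda+\epsilon^r\le\epsilon^r .
\]
Since $w$ is arbitrary and both functions are left-continuous, $\tilde R_0\le R_0$. By symmetry $\tilde R_0=R_0$, that is, $\tilde H\circ G=H\circ F$.

\emph{Step 4: radius, distortion and order.} Let $\Delta\ge0$ be a bounded quantile function. Applying (\ref{K}) to $R_0+\Delta$ in both models, we find
\[
\|\Delta\|_{L^r(\lambda)}\le\epsilon\quad\Longleftrightarrow\quad\|\Delta\|_{L^{\tilde r}(\tilde\lambda)}\le\tilde\epsilon .
\]
Constant functions give $\tilde\epsilon=\epsilon$. If $\epsilon>0$, then by homogeneity the two norms agree on all such $\Delta$. The right derivative of $\|1+t\one_{(w,1)}\|_{L^r(\lambda)}$ at $t=0$ is $\lambda(w,1)$. Hence $\tilde\lambda=\lambda$ and $\tilde h=h$, and Step 3 gives $G=F$. Finally, $\Delta=\one_{(w,1)}$ gives $\lambda(w,1)^{1/r}=\lambda(w,1)^{1/\tilde r}$, so $\tilde r=r$.
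\end{proof}

An observer need not know in advance whether the insurer charges for ambiguity.

\begin{corollary}[Recovery of the combined premium]\label{full}
Suppose that contracts on $S_n$ are priced by (\ref{comb}) with centre $F_n$ and radius $\epsilon_n\ge0$, where the positive density $h$, the disutility $V$ and the order $r$ do not depend on $n$. If $F$ is not stable, then within this class the prices at all maturities determine $F$, $h$, every $\epsilon_n$, and $V$ up to an affine transformation. They determine $r$ unless all radii are zero.
\end{corollary}

\begin{proof}
Theorem~\ref{amb}, applied at each maturity, determines $V$, $\epsilon_n$ and $H\circ F_n$. Theorem~\ref{main}(i) then determines $F$ and $h$. Any maturity with $\epsilon_n>0$ determines $r$.
\end{proof}

\section{Conclusions}

We have found three sources of information that separate the insurer's loss distribution from its distortion without any loss data:
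\begin{itemize}
\item layer prices at all maturities, for positive densities and non-stable losses, or for arbitrary densities and losses of finite variance;
\item layer prices at two maturities, for continuous losses and densities that are regular at zero;
\item prices of monotone contracts at one maturity, for positive densities and a Wasserstein ball of positive radius.
\end{itemize}

What is recovered is the distribution that the insurer uses, which may differ from the true one. The results for several maturities depend on i.i.d.\ losses and on a distortion that is the same at each maturity. One case of the first problem remains open: $F$ has infinite variance and $h$ vanishes on an interval. Corollary~\ref{step} settles it among step densities, but not against arbitrary competing densities. Corollary~\ref{conv} gives consistency, and we have not determined the rates attainable from finitely many noisy quotes.

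\section*{Appendix}

{\bf Results quoted from the literature.} Below, $F$ is a loss distribution and the notation is that of Section~\ref{sec:intro}.

\begin{itemize}
\item[(A)] \emph{Concentration inequality} (Esseen 1968~\cite{esseen}). There is an absolute constant $C$ such that, for all $t>0$ and $n\ge1$,
\[
\sup_xP(x\le S_n\le x+t)\le\frac{C\,t}{\sqrt{n\,\E\min\{(X_1-X_2)^2,t^2\}}} .
\]

\item[(B)] \emph{Large deviations} (Cram\'er; Bahadur and Ranga Rao 1960~\cite{br}; see \cite[Corollary 2.2.19 and Theorem 3.7.4]{dz}, applied to $X$ or $-X$). In the setting of (\ref{AB}), $-n^{-1}\log p_n(x)\to A(\theta)$. If $F$ is not lattice, then $p_n(x)\sim e^{-nA(\theta)}/\sqrt{2\pi nB(\theta)}$.

\item[(C)] \emph{Local limit theorem} (Gnedenko; see \cite[Section XV.5]{feller}). Let $F$ be carried by $x_0+d\mathbb Z$, with span $d$ and finite variance $\sigma^2$. Then, uniformly in $y\in nx_0+d\mathbb Z$,
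\[
\frac{\sigma\sqrt n}{d}\,P(S_n=y)-\Phi'\Big(\frac{y-n\mu}{\sigma\sqrt n}\Big)\longrightarrow0 .
\]

\item[(D)] \emph{Convolution tails} (Foss and Korshunov 2007~\cite[Theorem 1]{fk}). If $F$ is heavy-tailed, then $\liminf_{y\to\infty}\bar F_2(y)/\bar F(y)=2$.

\item[(E)] \emph{Titchmarsh's convolution theorem} (see \cite[Theorem 4.3.3]{hormander}). If $\nu_1$ and $\nu_2$ are non-zero finite signed measures on $[0,\infty)$, then
\[
\inf\operatorname{supp}(\nu_1*\nu_2)=\inf\operatorname{supp}\nu_1+\inf\operatorname{supp}\nu_2 .
\]
The cited statement is for compact supports, and this form follows by truncation.

\item[(F)] \emph{Stable densities} (Zolotarev 1986~\cite[Chapter 2]{zolotarev}; see also \cite[Section XVII.6]{feller}). If (\ref{stab}) holds with $\ell=0$, then $F$ has a density $f$ that is positive on $(0,\infty)$. Moreover, $x^{1+\beta}f(x)$ is an everywhere convergent power series in $x^{-\beta}$ with a positive constant term.
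\end{itemize}

\end{document}
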